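# Iterated Eigenvalue Thresholding in Gaussian Noise: Collapse at $p\asymp n^{5/3}$ and Stability of the Eigenrange

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the noise level is unknown, the dimension of a signal can be estimated by alternately estimating the noise variance and counting the eigenvalues that stand out. We determine where this iteration ends for $n$ observations of $p\gg n$ features. The noise is white and Gaussian, and the $r=o(n)$ signal eigenvalues exceed the detection threshold by a fixed factor. With the tuning of Kharouf, Rebafka and Sokolovska, the iterated threshold method can collapse, that is, declare every nonzero eigenvalue to be signal. For $p\ll n^{5/3}$, collapse sets in sharply at $r\sim(\pi^2/3)\,n^{5/2}p^{-3/2}$. For $p\gg n^{5/3}$, it occurs even on pure noise. At the critical width and for fixed $r$, its limiting probability is the probability that the spectrum of the stochastic Airy operator stays below a line. In contrast, the iterated eigenrange method has error $O_{\mathbb P}(1+r^{3/2}n^{-1/2})$, however large $p$ is. A degrees-of-freedom correction, with a rescaled safety margin, makes the threshold iteration exactly consistent for all $r=o(n)$.**

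## I. Introduction

Principal component analysis requires a decision on how many components to keep. In white noise of known variance, random matrix theory locates the noise eigenvalues, and one counts those that lie elsewhere [2]. In practice the variance must be estimated from the eigenvalues believed to be noise. Each of the two estimates then needs the other, and a natural solution is to alternate between them [17].

Kharouf, Rebafka and Sokolovska [12] apply this idea to two counting rules. The *threshold method* compares each eigenvalue with the upper edge of the noise spectrum. The *eigenrange method* compares its distance to the smallest nonzero eigenvalue with the width of that spectrum. Both are shown to be consistent when the variance is known, the rank is fixed and $p/n$ converges. The iteration itself is not analysed, and the theory gives no reason to prefer either rule. Yet three of their data sets have 30 to 50 times more features than observations. We ask where the iteration ends on such wide data, and whether the choice of rule matters.

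The variance estimate is known to be biased downwards. Corrections are given in [13] and, for fixed rank and proportional $p$ and $n$, in [16]. A range-based rule is used in magnetic resonance imaging [19], with a degrees-of-freedom correction in [4]. For bounded $p/n$, other consistent estimators allow $r=o(n^{1/3})$ [10], or $r=o(n)$ when the signal eigenvalues diverge [15]. To our knowledge, no earlier result describes the cumulative effect of feeding the biased estimate back into the count.

This effect can be drastic. Each eigenvalue removed lowers the threshold by about $\sigma^2p/n^2$, while the largest noise eigenvalues are about $\sigma^2p^{1/2}n^{-7/6}$ apart. These scales meet at $p\asymp n^{5/3}$, where one removal can trigger the next. The mechanism resembles the rupture of a bundle of threads sharing a load [5].

We work with Gaussian white noise, $p/n\to\infty$, and $r=o(n)$ signal eigenvalues a fixed factor above the detection threshold. *We find the sharp rank at which the threshold iteration collapses, and its limit law at the critical width. The eigenrange iteration does not collapse in this regime.* For signals far above the detection threshold, it breaks down only at $r\approx0.13\,n$. We also prove that a corrected threshold iteration recovers any rank $r=o(n)$ exactly, with no upper bound on $p$ or on the signal eigenvalues.

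Section II states and proves the results. Section III evaluates the critical quantities at the benchmark sizes of [12], and Section IV concludes.

## II. The iterative estimators on wide data

We first reduce the iteration to a first-passage problem. We then locate the noise eigenvalues, without and with a signal, and finally treat each procedure. The abbreviation *whp* means with probability tending to one.

### A. Model and procedure

We observe $y_i=s_i+\sigma z_i\in\mathbb R^p$, $i=1,\dots,n$, where the $z_i$ are i.i.d. $N(0,I_p)$ and independent of the signals $s_i$. Put $c=p/n>1$. The matrix $\frac1n\sum_i(y_i-\bar y)(y_i-\bar y)^\top$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$, of which $m=n-1$ are nonzero. For $0\le k\le m$ and a safety margin $d\ge 0$, set

$$\hat\sigma_k^2=\frac1{p-k}\sum_{l>k}\hat\lambda_l,$$

$$\Phi^{\rm thresh}(k)=\#\{l:\hat\lambda_l>((1+\sqrt c)^2+d)\,\hat\sigma_k^2\},$$

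$$\Phi^{\rm range}(k)=\#\{l\le m:\hat\lambda_l-\hat\lambda_m\ge(4\sqrt c+d)\,\hat\sigma_k^2\}.$$

**Algorithm 1** (from [12], where $d=n^{1/20-2/3}$). Start from $k=0$. While $\Phi(k)>k$, replace $k$ by $\Phi(k)$. Output $k$.

We denote the two outputs by $\hat r^{\rm thresh}$ and $\hat r^{\rm range}$. Their behaviour is governed by

$$\kappa=\frac{p^{1/2}}{n^{5/6}},\qquad r^*=\frac{\pi^2}{3\kappa^3}=\frac{\pi^2}{3}\,\frac{n^{5/2}}{p^{3/2}},\qquad t=\frac{n^{2/3}d}{\sqrt c}.\tag{1}$$

All these quantities depend on $n$, and $n\to\infty$. We use two assumptions.

- **(A1)** $c\to\infty$ and $0\le t=o(n^{2/3})$.
- **(A2)** $r=o(n)$, and there is a constant $\theta>1$ such that, whp, the sample covariance matrix of the $s_i$ has rank $r$ and its nonzero eigenvalues are at least $\theta\sigma^2\sqrt c$.

For i.i.d. Gaussian signals of rank $r=o(n)$ with smallest nonzero population eigenvalue $\alpha_r$, (A2) holds if $\liminf\alpha_r/(\sigma^2\sqrt c)>1$. This is the condition of [12], imposed uniformly in $n$. Pure noise, $r=0$, is allowed.

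**Lemma 1.** *Algorithm 1 returns the least $k$ with $\Phi(k)\le k$.*

*Proof.* Call this index $k_0$. The sequence $\hat\sigma_k^2$ is nonincreasing, so $\Phi$ is nondecreasing. Hence $k\le k_0$ implies $\Phi(k)\le k_0$. The iteration cannot pass $k_0$, and it cannot stop earlier. □

By scale invariance we take $\sigma=1$ in all proofs. Write $\hat\lambda_l=c+\sqrt c\,x_l$ for $l\le m$, and let $\bar x_k$ be the mean of $x_{k+1},\dots,x_m$. For $k<m$,

$$\hat\sigma_k^2=(1-u_k)\Big(1+\frac{\bar x_k}{\sqrt c}\Big),\qquad u_k=1-\frac{p(m-k)}{n(p-k)}=\frac{k+1}{n}\big(1+O(1/c)\big).\tag{2}$$

Put $h=2+c^{-1/2}+tn^{-2/3}$, so that $h\to2$. For the threshold method, the stopping condition $\Phi(k)\le k$ reads

$$h-x_{k+1}\ \ge\ \Big(1+\frac h{\sqrt c}\Big)\big[\sqrt c\,u_k-(1-u_k)\bar x_k\big].\tag{3}$$

If (3) fails for all $k<m$, the output is $m$. For the eigenrange method the condition reads

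$$x_{k+1}-x_m<(4+tn^{-2/3})(1-u_k)\Big(1+\frac{\bar x_k}{\sqrt c}\Big).\tag{4}$$

The bias $u_k$ is thus multiplied by $\sqrt c$ in (3), but only by about 4 in (4).

### B. Pure noise eigenvalues

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $Z^\top Z$, where $Z$ is a $p\times N$ standard Gaussian matrix, $N\to\infty$ and $p/N\to\infty$. We use four published results.

- **(F1)** The empirical law of the $(\mu_j-p)/\sqrt{Np}$ tends to the semicircle law on $[-2,2]$ [1]. We write $F$ for its distribution function.
- **(F2)** Any fixed number of the variables $N^{1/6}p^{-1/2}((\sqrt p+\sqrt N)^2-\mu_j)$, $j=1,2,\dots$, converge jointly in law to $\Lambda_1<\Lambda_2<\cdots$ [18, Theorem 1.4]. These are the Dirichlet eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+2B'(x)$ on $\mathbb R_+$, where $B$ is a Brownian motion. The points $-\Lambda_j$ form the GOE edge process, so their laws have no atoms and $\Lambda_1$ has full support.
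- **(F3)** $\mu_N=(\sqrt p-\sqrt N)^2+O_{\mathbb P}(p^{1/2}N^{-1/6})$ [8].
- **(F4)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [6].

For $N=m-r$, define

$$w_j=\frac{\mu_j-p}{\sqrt{np}},\qquad e_j=n^{1/6}p^{-1/2}\big((\sqrt p+\sqrt N)^2-\mu_j\big).$$

When $r=o(n)$, we have $w_1\to2$ and $w_N\to-2$ in probability, (F2) applies to the $e_j$, and

$$w_j=2+c^{-1/2}-(1+o(1))\frac{r+1}n-n^{-2/3}e_j,\tag{5}$$

where the $o(1)$ is deterministic and does not depend on $j$.

A collapse runs through all indices, so we need control beyond fixed $j$. The proof below uses the quadratic form technique of [18], [14]. Put $\gamma=(3\pi/2)^{2/3}$.

**Lemma 2.** *Let $c\to\infty$ and $r=o(n)$. For each $\varepsilon>0$ there is $\delta>0$ such that, uniformly in $1\le j\le\delta n$,*

$$|e_j-\gamma j^{2/3}|\le\varepsilon j^{2/3}+O_{\mathbb P}(1).$$

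*Proof.* By the bidiagonal model [7], the $\mu_j$ are distributed as the eigenvalues of the form $\sum_{i=1}^N(a_iv_i+b_iv_{i+1})^2$. Here $a_i\sim\chi_{p-i+1}$ and $b_i\sim\chi_{N-i}$ are independent, and $b_N=0$. Put $v_0=0$, $b_0^2=N$, $\omega_0=1$, and $\omega_i=a_ib_i/\sqrt{Np}$ for $i\ge1$. Subtracting the form from $(\sqrt p+\sqrt N)^2\|v\|^2$ and dividing by $\sqrt{Np}$ gives

$$\mathcal H(v)=\sum_{i=0}^{N-1}\omega_i(v_{i+1}-v_i)^2+\sqrt{N/p}\,(v_1-v_0)^2+\sum_{i=1}^NU_iv_i^2,$$

$$U_i=2-\omega_i-\omega_{i-1}+\frac{p+N-a_i^2-b_{i-1}^2}{\sqrt{Np}}.$$

The eigenvalues of $\mathcal H$ are $(1+o(1))N^{-2/3}e_j$.

Take $\varepsilon$ small, put $L=\lceil N^{1/3}\rceil$, and let $i_0\sim\varepsilon N$ be a multiple of $L$. From $\sqrt{k-1}\le\mathbb E\chi_k\le\sqrt k$ we get $\mathbb EU_i\ge(i-1)/N$ for all $i$, and

$$\mathbb EU_i=(1+O(\varepsilon))\,i/N+O(1/N)\qquad(i\le i_0).$$

By Gaussian concentration, $\omega_i=1+O(\varepsilon)$ for all $i\le i_0$ whp. The variables $\xi_i=U_i-\mathbb EU_i$ are 1-dependent, and satisfy $\mathbb E\xi_i^4\le C/N^2$ and $\max_i|\xi_i|=o_{\mathbb P}(1)$.

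Split $\{1,\dots,i_0\}$ into consecutive blocks $I_1,I_2,\dots$ of length $L$. Let $R_k$ be the largest absolute partial sum of the $\xi_i$ in $I_k$. Doob's inequality, applied to even and odd indices separately, gives $\mathbb E(LR_k)^4\le C$. Hence $\max_kLR_k/k^{1/3}=O_{\mathbb P}(1)$. With norms and differences taken inside $I_k$, summation by parts gives

$$\Big|\sum_{i\in I_k}\xi_iv_i^2\Big|\le R_k\Big(\frac{\|v\|^2}L+4\|v\|\|\nabla v\|\Big)\le\varepsilon\|\nabla v\|^2+\Big(\frac{R_k}L+\frac{4R_k^2}\varepsilon\Big)\|v\|^2.$$

Uniformly in $k$, the last coefficient is

$$O_{\mathbb P}(k^{2/3}L^{-2})\le L^{-2}\big(\varepsilon(k-1)+O_{\mathbb P}(1)\big),$$

and $(k-1)L^{-2}\le i/N$ for $i\in I_k$.

Now delete the term of $\mathcal H$ that links $i_0$ to $i_0+1$. This changes eigenvalue counts by at most one. Whp, the part beyond $i_0$ has no eigenvalue below $\varepsilon/2$. The first part lies between the forms $(1\pm C\varepsilon)\mathcal H_0\pm O_{\mathbb P}(N^{-2/3})\|v\|^2$, where

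$$\mathcal H_0(v)=\sum_{i<i_0}(v_{i+1}-v_i)^2+\sum_{i\le i_0}\frac iN\,v_i^2.$$

It remains to count the eigenvalues of $\mathcal H_0$ below $E\in[N^{-2/3},\varepsilon/2]$. Put $Q=NE^{3/2}$, and cover the sites $i\le NE$ by $\lceil\sqrt Q\rceil$ segments of a common minimal length $\ell$. Deleting the links at their ends changes the count by $O(\sqrt Q)$, and the remaining sites then contribute nothing.

The Laplacian of a path with $\ell$ vertices has eigenvalues $4\sin^2(\pi k/2\ell)$, $0\le k<\ell$. So $(\ell/\pi)\sqrt s\,(1+O(s))+O(1)$ of them lie below $s$. On each segment, bound the potential $i/N$ by its end values. The count becomes

$$(1+O(\varepsilon))\frac N\pi\int_0^E\sqrt{E-u}\,du+O(\sqrt Q+\ell\sqrt E)=(1+O(\varepsilon))\frac{2Q}{3\pi}+O(\sqrt Q).$$

Inverting gives $e_j=(1+O(\varepsilon))\gamma j^{2/3}+O_{\mathbb P}(1)$ for $j\le\delta n$, with $\delta$ small. Renaming $\varepsilon$ finishes the proof. □

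### C. Effect of the signal

After removal of the mean, $n\hat\lambda_1,\dots,n\hat\lambda_m$ are the eigenvalues of $Y^\top Y$. Here $Y$ is the sum of a signal matrix and an independent $p\times m$ standard Gaussian matrix. We condition on the signal and rotate it into the upper left $r\times r$ corner.

Write $Y=[Y_1,Z]$, where $Y_1$ has $r$ columns. Then $Z$ is a $p\times N$ pure noise matrix independent of $Y_1$. From now on, $\mu_j$, $w_j$ and $e_j$ refer to this matrix.

The next lemma is a form of eigenvalue sticking, which is known for fixed rank [3]. See also [9] for outliers of wide matrices and [11] for outliers of growing number. We give a direct proof, since we need both $r$ and $c$ to grow.

**Lemma 3.** *Under (A1) and (A2), there are constants $\zeta,\delta>0$ and $0<\nu<1$ such that:*

1. *$x_r>2+\zeta$ whp, if $r\ge1$;*
2. *$x_{r+j}\le w_j$ for all $j$, and $w_j-x_{r+j}=O_{\mathbb P}((r+j)/n)$ uniformly in $1\le j\le\delta n$;*
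3. *$-\nu r-O_{\mathbb P}(1)\le\sum_{l=r+1}^mx_l\le O_{\mathbb P}(1)$;*
4. *$x_m\ge-2+c^{-1/2}-(r+1)/n-O_{\mathbb P}(n^{-2/3})$.*

*Proof.* Deleting the first $r$ rows of $Y$ decreases $Y^\top Y$ and leaves pure noise, so (F3) gives part 4. Cauchy interlacing gives $x_{r+j}\le w_j$. Since $\sum_jw_j=(\chi^2_{Np}-Np)/\sqrt{np}=O_{\mathbb P}(1)$, the upper bound in part 3 follows. For $r=0$ the other claims are immediate, so let $r\ge1$.

Fix $0<\varepsilon<1/5$ with $\theta_1=1+5\varepsilon<\theta$. Write $Y_1Y_1^\top=VDV^\top$, with $V^\top V=I_r$ and $D={\rm diag}(D_1\ge\dots\ge D_r)$. Apply (F4) separately to the first $r$ rows of $Y_1$ and to the others. Whp,

$$D_r\ge\big((\theta\sqrt{np})^{1/2}-O_{\mathbb P}(\sqrt r)\big)^2+\big(\sqrt{p-r}-O_{\mathbb P}(\sqrt r)\big)^2\ge p+\theta_1\sqrt{np}.\tag{6}$$

Let $A$ be obtained from $ZZ^\top$ by replacing each $\mu_i$ by $p+\sqrt{np}\,w_i'$, for some $w_i'\le w_i$. Then $YY^\top\ge A+VDV^\top$. Let $\lambda=p+\sqrt{np}\,x$ lie outside the spectrum of $A$, and let $n_+$ count positive eigenvalues. The two Schur complements of $\begin{pmatrix}A-\lambda&V\\V^\top&-D^{-1}\end{pmatrix}$ give

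$$n_+(A+VDV^\top-\lambda)=n_+(A-\lambda)+n_+\big(V^\top(\lambda-A)^{-1}V-D^{-1}\big).\tag{7}$$

In a Haar distributed eigenbasis of $ZZ^\top$, we may represent $V$ as $G(G^\top G)^{-1/2}$. Here $G$ is standard Gaussian with rows $g_i^\top$, independent of the $\mu_i$. Then

$$\lambda V^\top(\lambda-A)^{-1}V=I+\frac{T\Gamma T}{\sqrt c},\qquad\Gamma=\frac1n\sum_{i=1}^N\frac{1+w_i'/\sqrt c}{x-w_i'}\,g_ig_i^\top,\tag{8}$$

where $T=(G^\top G/p)^{-1/2}$ tends to $I$ in norm. For bounded weights $f_i$ independent of $G$, Bernstein's inequality on a net of $9^r=e^{o(n)}$ unit vectors shows that

$$\Big\|\frac1n\sum_{i\le N}f_i(g_ig_i^\top-I)\Big\|=o_{\mathbb P}(1).\tag{9}$$

*Parts 1 and 2.* Since $\int(2-w)^{-1}dF=1$, we can choose $0<\zeta\le\varepsilon$ such that

$$f(w)=\frac1{2+\zeta-\min(w,2-2\zeta)}\quad\text{satisfies}\quad\int f\,dF>1-\varepsilon.$$

Choose $\delta<\varepsilon\zeta/5$ such that $w_{\lfloor\delta n\rfloor}>2-\zeta/2$ whp. Put

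$$\eta_j=\frac2{\varepsilon n}\Big\|\sum_{i\le j}g_ig_i^\top\Big\|.$$

By (F4), with $s$ proportional to $\sqrt j$, and a union bound, $\eta_j=O_{\mathbb P}((r+j)/n)$ uniformly in $j$. Also, $\eta_j<\zeta/2$ for all $j\le\delta n$ whp.

For $j=0$ take $x=2+\zeta$, and for $1\le j\le\delta n$ take $x=w_j-\eta_j$. In both cases $|x-2|\le\zeta$. Set $w_i'=w_i$ for $i\le j$, and $w_i'=\min(w_i,2-2\zeta)$ for $i>j$. Then $n_+(A-\lambda)=j$.

The terms $i\le j$ of $\Gamma$ have total norm at most $\varepsilon$. The other terms have weights at least $(1-o_{\mathbb P}(1))f(w_i)$. Keeping only those with $i>\delta n$, and using (9) and $f\le1/(3\zeta)$, we obtain

$$\Gamma\ge(1-3\varepsilon-o_{\mathbb P}(1))I$$

simultaneously for all $j$. By (6), $\lambda D^{-1}\le(1+(1-4\varepsilon)/\sqrt c)I$. The last term of (7) therefore equals $r$. Hence $x_{r+j}>x$, which proves both parts.

*Part 3.* Fix $\theta_0\in(1,\theta_1)$ and $\nu\in(1/\theta_0,1)$. Take $A=ZZ^\top$ and $x=\theta_0+1/\theta_0$, with corresponding value $\lambda_0$ of $\lambda$. Since $\int(x-w)^{-1}dF=1/\theta_0$, equations (8) and (9) show that, whp,

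$$\Xi(\lambda):=\lambda I-\big(V^\top(\lambda-A)^{-1}V\big)^{-1}\le\nu\sqrt{np}\,I$$

at $\lambda=\lambda_0$. In blocks adapted to the range of $V$, we have $\Xi(\lambda)=A_{11}+A_{12}(\lambda-A_{22})^{-1}A_{21}$. This is nonincreasing for $\lambda>\mu_1$, so the bound holds for all $\lambda\ge\lambda_0$.

For $l\le r$, take $\lambda=D_l+\nu\sqrt{np}$, which exceeds $\lambda_0$ by (6). Then $V^\top(\lambda-A)^{-1}V\le I/D_l$, so the right side of (7) is at most $l-1$. Thus $n\hat\lambda_l\le D_l+\nu\sqrt{np}$. Summing over $l\le r$ and subtracting from ${\rm tr}\,YY^\top={\rm tr}\,D+\sum_j\mu_j$ gives $\sum_{l>r}x_l\ge\sum_jw_j-\nu r$. □

We record two consequences. First, $|x_l|\le3$ for all $l>r$ whp, so part 3 gives

$$\bar x_k=O_{\mathbb P}\big((k+1)/n\big)\quad\text{uniformly in }r\le k\le n/2.\tag{10}$$

Second, for $k<r$ we have $x_{k+1}>2+\zeta$ and

$$\bar x_k\le\frac{rx_{k+1}+O_{\mathbb P}(1)}{m-r}=o_{\mathbb P}(1)\,x_{k+1}.$$

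Since $x_m\to-2$, either of (3) and (4) would force $x_{k+1}\le2+o_{\mathbb P}(1)x_{k+1}$. Hence, whp, **neither method stops before $r$**. This remains true if $u_k$ is replaced by 0 in (3).

### D. Collapse of the threshold method

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\kappa(r+1)\to\infty$ and $\liminf\,(r+1)/(r^*+t/\kappa)>1$, then $\hat r^{\rm thresh}=n-1$ whp.*

*(b) Let $\kappa\to0$, $r/r^*\to\rho$ and $t/(\kappa r^*)\to\tau$, where $\rho<1+\tau<\infty$. Let $q\in[0,1)$ solve $3q^2-2q^3=\max(\rho-\tau,0)$. Then*

$$\frac{\hat r^{\rm thresh}-r}{r^*}\longrightarrow2q^3\quad\text{in probability.}$$

*(c) Let $r$ be fixed, $\kappa\to\kappa_0\in(0,\infty)$ and $t\to t_0<\infty$. Put*

$$J=\inf\{j\ge0:\Lambda_{j+1}+t_0\ge\kappa_0(r+j+1)\}.$$

*Then $\mathbb P(\hat r^{\rm thresh}=r+j)\to\mathbb P(J=j)$ for every $j\ge0$, and*

$$\mathbb P(\hat r^{\rm thresh}=n-1)\longrightarrow\mathbb P\big(\Lambda_j<\kappa_0(r+j)-t_0\ \text{ for all }j\ge1\big)\in(0,1).$$

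*Proof.* Fix any $\delta>0$. For $r+\delta n\le k<m$, whp the left side of (3) is at most 6 and the right side is at least $\delta\sqrt c/2-3$. So the iteration either ends at $k=r+j$ with $0\le j<\delta n$, or runs to $m=n-1$.

Take $\delta$ small. By (5) and Lemma 3, the left side of (3) at $k=r+j$ is

$$n^{-2/3}(e_{j+1}+t)+O_{\mathbb P}\big((k+1)/n\big).$$

By (2) and (10), the right side is $\sqrt c\,(k+1)/n+O_{\mathbb P}((k+1)/n)$. Since $c\to\infty$ and $\kappa=\sqrt c\,n^{-1/3}$, the stopping condition becomes

$$e_{j+1}+t\ \ge\ \kappa\,(r+j+1)\,(1+o_{\mathbb P}(1)),\tag{11}$$

uniformly in $0\le j<\delta n$.

(a) For $a,b>0$ we have $\max_{s\ge0}(as^{2/3}-bs)=4a^3/(27b^2)$. For $a=\gamma$ and $b=\kappa$, this equals $\kappa r^*$. By Lemma 2, if (11) holds for some $j<\delta n$, then

$$(1-\varepsilon)\kappa(r+1)\le t+\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\,\kappa r^*+O_{\mathbb P}(1).$$

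For small $\varepsilon$, the hypotheses exclude this whp.

(b) Here $r^*\to\infty$, $\kappa r^*\to\infty$ and $r^*=o(n)$. Write $j=2s^3r^*$, so that $\gamma j^{2/3}=3s^2\kappa r^*$. By Lemma 2, condition (11) divided by $\kappa r^*$ is

$$3s^2-2s^3\ge\rho-\tau+o_{\mathbb P}(1),$$

uniformly in $s\in[0,1]$. The left side increases strictly from 0 to 1. The first value of $s$ at which the condition holds therefore tends to $q$.

(c) The limit for fixed $j$ follows from (11) and (F2). By Lemma 2, condition (11) implies $\kappa_0j/2\le2\gamma j^{2/3}+O_{\mathbb P}(1)$. Hence

$$\lim_{j_0\to\infty}\limsup_n\,\mathbb P(r+j_0\le\hat r^{\rm thresh}<m)=0,$$

and $\mathbb P(\hat r^{\rm thresh}=m)\to\mathbb P(J=\infty)$. This limit is below 1 because $\Lambda_1$ has full support.

It remains to show that the limit is positive. Lemma 2 and (F2) give $\sup_j(\Lambda_j-2\gamma j^{2/3})<\infty$ almost surely. So only finitely many $j$ violate $\Lambda_j<\kappa_0(r+j)-t_0$.

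Replace $B(x)$ by $B(x)-K\min(x,1)$, which subtracts $2K\mathbf 1_{[0,1]}$ from the potential. By the min-max principle, no eigenvalue increases. Test functions supported in $[0,1]$ show that each fixed eigenvalue tends to $-\infty$ as $K\to\infty$. Thus, for some deterministic $K$, the shifted operator has no violation with probability at least $1/2$. By the Cameron–Martin theorem, the shifted path has a law equivalent to that of $B$. Therefore $\mathbb P(J=\infty)>0$. □

The margin of [12] corresponds to $t=n^{1/20}/\sqrt c$. Then $t/(\kappa r^*)\to0$ when $p\ll n^{5/3}$, and $t\to0$ when $p$ is at least of order $n^{5/3}$. For this tuning, Theorem 1 gives three regimes.

- **$n\ll p\ll n^{5/3}$.** If $r/r^*\to\rho\in(0,1)$, the rank is overestimated by the factor $3/(3-2q)$, which lies between 1 and 3. If $\rho>1$, the output jumps to $n-1$.
- **$p\sim\kappa_0^2n^{5/3}$, with $r$ fixed.** The output is either $r+O_{\mathbb P}(1)$ or $n-1$, each with positive limiting probability.
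- **$p\gg n^{5/3}$.** The output is $n-1$ whp, even on pure noise.

Collapse can start from $r=0$ because the sample mean uses one degree of freedom, which acts as an extra signal direction.

A larger margin postpones the collapse, but the gain is limited.

**Proposition 1.** *For any $d\ge0$, even one chosen from the data, an output $1\le\hat r^{\rm thresh}<m$ satisfies*

$$\hat r^{\rm thresh}<\frac{mp}{p-m}\Big(\frac{\hat\lambda_1}{\hat\lambda_m}-1\Big).$$

*Proof.* Put $\beta=(1+\sqrt c)^2+d$. Stopping at $k$ gives $\hat\lambda_{k+1}\le\beta\frac{m-k}{p-k}\hat\lambda_{k+1}$. Not stopping at 0 gives $\hat\lambda_1>\beta m\hat\lambda_m/p$. Hence

$$\frac{\hat\lambda_1}{\hat\lambda_m}>\frac{m(p-k)}{p(m-k)}\ge1+\frac{k(p-m)}{mp}.\qquad\square$$

If $c\to\infty$ and the signal eigenvalues are $O(\sigma^2\sqrt c)$, splitting the rows of $Y$ as in (6) shows that this bound is $O_{\mathbb P}(n^{3/2}p^{-1/2})$. For such signals and $p\gg n^3$, every margin therefore yields $0$ or $n-1$ whp.

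### E. Stability of the eigenrange method

**Theorem 2.** *Under (A1) and (A2), $\hat r^{\rm range}\ge r$ whp, and*

$$\hat r^{\rm range}-r=O_{\mathbb P}\big(1+r^{3/2}n^{-1/2}\big).$$

*If moreover $t/(1+rn^{-1/3})\to\infty$, then $\hat r^{\rm range}=r$ whp.*

*Proof.* The lower bound was shown after Lemma 3. Let $k=r+j\le n/2$. By (5) and parts 2 and 4 of Lemma 3, the left side of (4) is at most

$$4-n^{-2/3}e_{j+1}+O_{\mathbb P}\big(n^{-2/3}+(r+1)/n\big).$$

By (2) and (10), the right side is at least $4+tn^{-2/3}-O_{\mathbb P}((k+1)/n)$. So (4) holds whenever

$$e_{j+1}+t>K_n\big(1+(r+j)n^{-1/3}\big),$$

for a tight sequence $K_n$ that does not depend on $j$. Taking $j=0$ gives the last claim.

For the rate, take $j=\lceil a(1+r^{3/2}n^{-1/2})\rceil$ with $a$ a large constant. Then $j=o(n)$, so $jn^{-1/3}=o(j^{2/3})$. Also $j^{2/3}\ge a^{2/3}\max(1,rn^{-1/3})$. By Lemma 2, the inequality holds with asymptotic probability arbitrarily close to one when $a$ is large. □

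The eigenrange iteration does break down eventually, but at a rank proportional to $n$. Put

$$M=\max_{-2<y\le2}\frac{4F(y)}{y+2}\approx1.0730,\qquad\rho^*=1-M^{-2}\approx0.1315.$$

The maximiser is $y_0=2\cos\varphi$, where $\varphi\approx1.0024$ solves $\pi-\varphi=(2+\cos\varphi)\sin\varphi$. It satisfies $F(y_0)\approx0.8253$.

**Theorem 3.** *Assume (A1). Let $r/n\to\rho\in(0,1)$, and let the signal condition in (A2) hold with $\theta=\theta_n\to\infty$. If $\rho<\rho^*$, then $r\le\hat r^{\rm range}\le0.29\,n$ whp. If $\rho>\rho^*$, then $\hat r^{\rm range}/n\to1$ in probability.*

*Proof.* Split $X=(Y^\top Y-pI)/\sqrt{np}$ into blocks according to $Y=[Y_1,Z]$. The first inequality in (6) gives $X_{11}\ge(\theta_n/3)I$ whp, and so $x_r\ge\theta_n/3$. We have $X_{21}=G(Y_1^\top Y_1)^{1/2}/\sqrt{np}$, with $G$ an $N\times r$ standard Gaussian matrix. Hence, uniformly in $|x|\le3$,

$$\|X_{21}(X_{11}-x)^{-1}X_{12}\|\le\frac{\|G\|^2}{np}\max_{y\ge\theta_n/3}\frac{p+\sqrt{np}\,y}{y-3}=o_{\mathbb P}(1).$$

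Counting eigenvalues through the Schur complement gives $\max_j|x_{r+j}-w_j|=o_{\mathbb P}(1)$.

Put $s=\sqrt{1-\rho}$. By (F1)–(F3), the $w_j/s$ follow the semicircle law, and their extremes tend to $\pm2$. For $k<r$, condition (4) fails because $x_m<0$ and $x_{k+1}>5(1+x_{k+1}/\sqrt c)$.

For $r\le k<m$, put $y=x_{k+1}/s$. Uniformly in $k$, we have $1-u_k=s^2F(y)+o_{\mathbb P}(1)$, and (4) becomes

$$y+2<4sF(y)+o_{\mathbb P}(1).$$

If $\rho<\rho^*$, then $sM>1$ and this holds near $y_0$. So $\hat r^{\rm range}/n\le1-s^2F(y_0)+o_{\mathbb P}(1)$, which is below $0.29$ whp. If $\rho>\rho^*$, then $sM<1$ and the condition forces $y=-2+o_{\mathbb P}(1)$. This means $k/n=1-o_{\mathbb P}(1)$. □

### F. A consistent threshold iteration

The factor $1-u_k$ in (2) disappears if only the nonzero eigenvalues are averaged. Define

$$\tilde\sigma_k^2=\frac1{c\,(m-k)}\sum_{l=k+1}^m\hat\lambda_l\quad(k<m),\qquad\tilde\sigma_m^2=0.$$

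Up to the factor $1-k/p$, this is the familiar normalisation by $(m-k)(p-k)$ residual degrees of freedom (see for instance [4]). We claim only the guarantee below as new. Let $\tilde r$ be the output of the threshold iteration with $\tilde\sigma_k^2$ in place of $\hat\sigma_k^2$.

**Theorem 4.** *Under (A1) and (A2), if $t\to\infty$, then $\tilde r=r$ whp.*

*Proof.* The sequence $\tilde\sigma_k^2$ is nonincreasing, so Lemma 1 applies. The stopping condition is (3) with $u_k=0$, and we have seen that whp it fails for all $k<r$. At $k=r$, by (5), its left side is at least

$$h-w_1=n^{-2/3}(t+e_1)+(1+o(1))\frac{r+1}n.$$

By part 3 of Lemma 3, its right side is at most $(1+o(1))\nu r/n+O_{\mathbb P}(1/n)$. Since $\nu<1$, $e_1=O_{\mathbb P}(1)$ and $t\to\infty$, the condition holds whp. □

For example, the margin $d=\sqrt c\,n^{1/20-2/3}$ works for every rank $r=o(n)$.

## III. Application to benchmark sizes

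The table evaluates the critical quantities at the sizes of the three wide data sets in [12].

| Data set | $n$ | $p$ | $\kappa$ | $r^*$ | $\rho^*n$ |
|---|---|---|---|---|---|
| Leukemia | 72 | 3562 | 1.69 | 0.7 | 9.5 |
| Colon cancer | 62 | 2000 | 1.44 | 1.1 | 8.2 |
| Arcene | 200 | 10000 | 1.21 | 1.9 | 26.3 |

In all three cases $\kappa$ is of order one, so ordinary gene expression studies already have the critical shape of Theorem 1(c). At these sizes, the formulas suggest that one or two signal directions put the threshold iteration at risk. The eigenrange iteration should tolerate several times as many.

These numbers are values of asymptotic formulas, not experimental results. They do not show that a collapse occurred in [12], whose data need not have Gaussian white noise and which also proposes a non-iterative variance estimate.

## IV. Conclusion

On wide data with Gaussian white noise, the threshold and eigenrange methods behave very differently once the variance is re-estimated. For $o(n)$ signal eigenvalues above the detection threshold and the published tuning, the threshold iteration collapses at rank $(\pi^2/3)\,n^{5/2}p^{-3/2}$. At the width $p\asymp n^{5/3}$, its outcome is decided by whether the stochastic Airy spectrum crosses a line. The eigenrange iteration is stable, because subtracting the smallest eigenvalue cancels the large common offset that amplifies the variance bias. Correcting this bias and rescaling the margin makes the threshold iteration exactly consistent.

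The proofs use the rotation invariance and the bidiagonal form of Gaussian noise. We leave open the extension to other noise laws, and the rate at which the collapse probability vanishes as $\kappa_0\to0$.
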